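# The Leading Constant in the Integrality Gap for Edge-Disjoint Paths in Acyclic and Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multicommodity flow relaxation of the maximum edge-disjoint path problem has integrality gap $\Theta(\sqrt n)$ in directed acyclic graphs and in undirected graphs with $n$ nodes. We determine the leading constant in both classes, for unit weights and arbitrary integer capacities. The worst-case gap is $(1+o(1))\sqrt{n/3}$ in acyclic graphs and $\sqrt{3n}/2+O(1)$ in undirected graphs. The classical grid example, with gap about $\sqrt n/2$, is therefore extremal in neither class. Our examples come from line arrangements with many triple points and with many triangles, respectively.

**Key words and phrases:** edge-disjoint paths, integrality gap, multicommodity flow, directed acyclic graphs, line arrangements, orchard problem

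## 1 Introduction

An instance of the *edge-disjoint path problem* (EDP) is a graph $G$ with positive integer edge capacities, together with a list of node pairs $s_it_i$. A set of pairs is *routable* if its members can be joined by paths that together respect the capacities. We seek a largest routable set, so every pair has weight one. Let $r\ge1$ be the size of such a set and let LP be the optimum of the multicommodity flow relaxation. We write $\gamma_{\rm dag}(n)$ and $\gamma_{\rm und}(n)$ for the supremum of $\mathrm{LP}/r$ over directed acyclic graphs (DAGs) and undirected graphs with at most $n$ nodes.

The grid example of Garg, Vazirani and Yannakakis [9] shows that both quantities are at least $(1/2-o(1))\sqrt n$. Chekuri, Khanna and Shepherd [5] proved that both are $O(\sqrt n)$; see also Nguyen [12]. Later work showed that EDP in DAGs is hard to approximate within $n^{1/2-\varepsilon}$ [4], and that the undirected gap becomes polylogarithmic if congestion two is allowed [6]. The bound of [5] can thus be improved only in its constant, which to our knowledge has not been determined in the literature for either class. We determine it for both.

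**Theorem 1.1.** *For unit weights and integer capacities, $\sqrt{n/3}-2\le\gamma_{\rm dag}(n)\le(1+o(1))\sqrt{n/3}$.*

**Theorem 1.2.** *For unit weights and integer capacities, $\sqrt{3n}/2-5\le\gamma_{\rm und}(n)\le\sqrt{3n}/2+O(1)$.*

The examples are planar, with unit capacities and $r=1$. The first uses an orchard configuration [2, 8], and the second uses the arrangements of Füredi and Palásti [8].

The upper bounds must also cover dense graphs, in which a node can carry about $r$ units of flow. We show that most collisions between flow paths at such nodes can be repaired locally, so instances with $r\ge2$ are not extremal. For $r=1$, the constant comes from Euler's formula in DAGs and from cuts of three edges in undirected graphs. The planarity we need comes from Thomassen's two-path theorem [16], and the role of three-edge cuts goes back to the undirected two-path theorem [14]. Our detours are the short "bridges" familiar from the study of path systems [2].

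Section 2 collects the common tools. Sections 3 and 4 prove the two theorems.

## 2 Preliminaries

We replace an edge of capacity $c$ by $c$ parallel edges of capacity one. In a DAG we fix a topological order and refer to it as *time*.

**The flow relaxation:** A flow assigns an amount $f(P)\ge0$ to each $s_i$–$t_i$ path $P$, which carries the *label* $i$. Each edge and each label receives at most one unit in total. LP is the maximum of $F=\sum_Pf(P)$.

A *flow path* is a path with $f(P)>0$. We write $f(e)$ and $f(v)$ for the flow on the paths containing $e$ or $v$. The *mass* of a set of ordered pairs $(P,Q)$ is $\sum f(P)f(Q)$, and similarly for longer tuples. A *random path* equals $P$ with probability $f(P)/F$. Random paths are always drawn independently. A random path uses a given edge, or has a given label, with probability at most $1/F$.

We use two results of [5]: $\mathrm{LP}=O(r\sqrt n)$, and the undirected half of the next lemma.

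**Lemma 2.1.** *For every flow and node, $f(v)\le r$ in a DAG and $f(v)=O(r)$ in an undirected graph.*

*Proof.* The undirected case is [5, Section 3.1]. For a DAG (compare [12]), the sets of pairs whose sources have arc-disjoint paths to $v$ form a matroid. So do the sets whose sinks have arc-disjoint paths from $v$. By integrality of maximum flows, the vector of amounts sent through $v$ lies in both matroid polytopes. Edmonds' intersection theorem [7] gives a common independent set of size at least $f(v)$. It is routable, since no arc is both before and after $v$. □

**Lemma 2.2.** *For every $L\ge1$ there are a flow of value $\mathrm{LP}-O(rn/L)$ and edge lengths, all at least $1/L$, such that every flow path is a shortest path and has length at most $1$.*

*Proof.* Maximize $\sum_Pf(P)(1-|P|/L)$, where $|P|$ counts edges. Every flow has $\sum_Pf(P)|P|\le\sum_vf(v)=O(rn)$, which gives the bound on the value. An optimal dual solution consists of $y_e,z_i\ge0$ with $\sum_{e\in P}(y_e+1/L)\ge1-z_i$ for every $s_i$–$t_i$ path. Equality holds on flow paths. Use the lengths $y_e+1/L$. □

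From now on, length and distance refer to these lengths. A path of length $x$ has at most $xL$ edges.

**Lemma 2.3.** *Draw $q$ random paths, and define from them a graph on $\{1,\dots,q\}$. Suppose each edge is present with probability at most $p$, and every independent set corresponds to a routable set of distinct pairs. Then $1/r\le1/q+p$.*

*Proof.* If the graph has $m$ edges, Turán's theorem gives $r\ge q^2/(q+2m)$. Some outcome has $2m\le q^2p$. □

## 3 Proof of Theorem 1.1

### 3.1 The example

For each $k$-th root of unity $z$, let
$$\ell_z=\{u\in\mathbb C:\ z^3-uz^2+\bar uz-1=0\}.$$
The equation is equivalent to $\operatorname{Im}(uz^{1/2})=\operatorname{Im}(z^{3/2})$, so these are $k$ pairwise nonparallel lines. It is cubic in $z$, so no point lies on four of them. If $z_1z_2z_3=1$, then $z_1+z_2+z_3$ lies on all three corresponding lines. Hence only the pairs $\{z,z^{-2}\}$ can meet in a point of multiplicity two. There are at most $k+\frac13\big(\binom k2-k\big)=k(k+3)/6$ crossing points.

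Rotate so that no line is vertical, and direct the lines from left to right. Replace each crossing by an arc whose tail receives the incoming segments and whose head emits the outgoing ones. Put a source and a sink where each line meets a large circle. The result is a planar DAG with at most $k^2/3+3k$ nodes.

Sending $1/3$ along every line is feasible. The terminals of any two pairs alternate on the circle, so any two paths joining them share a nonterminal node. That node has only one entering arc or only one leaving arc, so the paths share an arc. Thus $r=1$ and $\mathrm{LP}\ge k/3$. Taking $k=\lfloor\sqrt{3n}\rfloor-5$ proves the lower bound.

**Setting for the upper bound:** Suppose the upper bound fails. Apply Lemma 2.2 with $L$ a large constant multiple of $\sqrt n$. We obtain a constant $c>1/\sqrt3$ and a sequence of instances with $n\to\infty$ and
$$cr\sqrt n\le F=O(r\sqrt n),\qquad L=\Theta(\sqrt n).\tag{1}$$
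Passing to a subsequence, either $r=1$, or $r\ge2$ is constant, or $r\to\infty$. We rule out each case.

### 3.2 One routable pair

Let $r=1$. Then $f(v)\le1$, and flow paths $P,Q$ with different labels intersect. Let $\alpha(P,Q)$ and $\omega(P,Q)$ be their first and last common nodes.

We use the following theorem of Thomassen [16]. *Let a DAG without parallel arcs have sources $x_1,x_2$ and sinks $y_1,y_2$, and let all other nodes have in-degree and out-degree at least two. If there are no node-disjoint $x_1$–$y_1$ and $x_2$–$y_2$ paths, then the DAG is planar.*

Let $A,B$ be flow paths with different labels. Extend them by new first nodes $x_1,x_2$ and new last nodes $y_1,y_2$. A *route* is any path from $\{x_1,x_2\}$ to $\{y_1,y_2\}$. Let $D=D_{AB}$ be the union of all routes. A path between two nodes of $D$ lies in $D$.

**Lemma 3.1.** *The nodes of $D$ can be partitioned into classes with the following properties.*

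1. *Contracting the classes gives an acyclic planar graph.*
2. *Each class contains a* gate, *a node lying on every route that meets the class.*
3. *A class with both an entering and a leaving arc in $D$ has two distinct gates.*

*Proof.* Start with singletons. Whenever a class containing none of $x_1,x_2,y_1,y_2$ has only one in-neighbor or only one out-neighbor, merge it into that neighbor. The quotient stays acyclic, and the four terminal classes remain its sources and sinks. A gate of the absorbing class remains a gate.

Every arc of $D$ lies on a route. So within a class, every entering arc leads to the gate, and the gate leads to every leaving arc. Paths of the quotient therefore lift to $D$. When the process stops, Thomassen's theorem gives (1).

Now let $X$ be a nonterminal class with gate $g$. No other class $Y$ separates both sources from $X$. Otherwise the earliest nonterminal class other than $Y$ so separated would have $Y$ as its only in-neighbor. Hence any node other than $g$ that separates both sources from $g$ lies in $X$, and is a second gate. The same holds for the sinks.

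If there were no second gate, Menger's theorem would give paths from $x_1,x_2$ to $g$, and from $g$ to $y_1,y_2$, meeting only at $g$. These would route both pairs. □

A flow path *traverses* a class if it visits the class and has nodes of $D$ both before and after the visit. It then contains all gates of the class. Thus at most one unit of flow traverses any class.

Call a class *heavy* if more than one unit of flow meets it without traversing it. A path does this in at most two classes, so there are at most $2F$ heavy classes. Let $U_{AB}$ consist of the nodes of $G$ in the other classes. Each of those classes is met by at most two units of flow.

The *pieces* of a node set $U$ are the maximal subpaths of flow paths inside $U$. Let $b(U)$ be their total flow. Between consecutive pieces of $U_{AB}$ a path traverses a heavy class, so $b(U_{AB})\le3F$.

**Lemma 3.2.** *If $U\subseteq U_{AB}$, the pairs with $\alpha(P,Q)\in U$ have mass at most $|U|/3+12b(U)$.*

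*Proof.* Call a class *inner* if some piece of $U$ visits it neither first nor last. Its gates then lie in $U$, so the number $N$ of inner classes is at most $|U|/2$.

Discard $(P,Q)$ if $\alpha(P,Q)$ is in the first, second or last class of its piece of $P$ or of $Q$. This removes mass at most $2\cdot3\cdot2\,b(U)$.

In a remaining pair, both paths traverse the inner class $X$ containing $\alpha(P,Q)$. Each arrives from an inner class that it traverses. These two classes differ, since otherwise a gate would be an earlier common node. If $X$ has $d\ge1$ inner in-neighbors, such pairs have mass at most
$$1-1/d\le(d+3)/9.$$
By planarity the values $d$ sum to at most $3N$. The total is at most $2N/3\le|U|/3$. □

It remains to cover almost all first meetings by a bounded number of sets $U_{AB}$.

**Lemma 3.3.** *There is a constant $t$ with the following property. Let $P_1,\dots,P_t,Q_1,\dots,Q_t$ be flow paths with distinct labels and no node on three of them. Then there are $i,j$ and two other paths $A,B$ in the list such that $\alpha(P_i,Q_j)$ lies in a class of $D_{AB}$ traversed by both $P_i$ and $Q_j$.*

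*Proof.* Call the $P_i$ *rows*, the $Q_j$ *columns*, and the nodes $v_{ij}=\alpha(P_i,Q_j)$ *marks*. For every two columns choose a common node, their *junction*.

First fix a large constant number of columns. If $t$ is large enough, there are 30 rows that visit their marks in the same column order, and whose marks are not separated by a junction on any column. Keep a large set of columns that visit these marks in the same row order, and renumber. Now $v_{ij}$ advances in time with both $i$ and $j$.

The junction of columns $j<j'$ has one of three types:

* *early:* before the marks on both columns;
* *late:* after the marks on both;
* *mixed:* after the marks on column $j$ and before those on column $j'$.

The fourth possibility would create a directed cycle. By Ramsey's theorem we can keep 30 columns whose junctions all have one type. Divide the indices into consecutive blocks $I_1,\dots,I_5$ of size six. Rows, columns and marks indexed within $I_3$ are *central*.

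Choose five *connectors*: a row $a$ and a column $b$ in $I_2$, a row $a'$ and a column $b'$ in $I_4$, and, in the mixed case only, a column $b_0$ in $I_1$. For any central row or column $Y$, the connectors and $Y$ contain a path from $v_{ab}$ to $v_{a'b'}$ through all central marks of $Y$.

We next specify a family of six paths. From each member $X$ one can exit to $v_{ab}$, and one can return to $X$ from $v_{a'b'}$, using only connectors.

* *Early:* take the columns of $I_5$. Exit at the junction with column $b$ and return along row $a'$.
* *Late:* take the columns of $I_1$. Exit along row $a$ and return at the junction with column $b'$.
* *Mixed:* take the rows of $I_5$. Exit along column $b_0$, change to column $b$ at their junction, and return along column $b'$.

Fix a default choice of connectors. For each member $X$, consider the members that exit later than $X$. Exclude the pair formed by $X$ and the one of these with earliest $\alpha(X,\cdot)$. Likewise, among the members that return earlier than $X$, take the one with latest $\omega(X,\cdot)$ and exclude that pair. At most 10 of the 15 pairs are excluded. Let $\{A,B\}$ be another.

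We claim that *for every node $g$ and central path $Y$ avoiding $g$, some route avoids $g$ and contains the central marks of $Y$.* If $A$ or $B$ avoids $g$, use that path with connectors avoiding $g$. These exist because $g$ lies on at most two paths of the list.

Otherwise $g$ lies on $A$ and $B$ only, and we use the default connectors. Say $A$ exits before $B$. If $A$ reaches its exit without meeting $g$, begin along $A$. If not, some member $C$ exits later than $A$ and has $\alpha(A,C)$ before $\alpha(A,B)$, hence before $g$. Follow $A$ to $\alpha(A,C)$ and then $C$ to its exit. The end of the route is constructed symmetrically. This proves the claim.

In particular, all central marks lie in $D_{AB}$. Two central marks in one row or column involve three paths, and any given node misses one of them. By the claim and Lemma 3.1(2), the two marks are in different classes. Choose $v_{ij}$ with central marks on both sides of it in its row and in its column. Its class is traversed by $P_i$ and $Q_j$. □

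Fix $\varepsilon>0$ and put $\delta=\varepsilon^{t^2}/(2(2t)^4)$. Call a pair $(P,Q)$ with different labels *rare* if $\alpha(P,Q)\in U_{AB}$ with probability less than $\delta$ for random $A,B$. Here $U_{AB}$ is empty if $A,B$ have the same label.

Suppose rare pairs have mass at least $\varepsilon F^2$, and draw $2t$ random paths. By Hölder's inequality, all $(P_i,Q_j)$ are rare with probability at least $\varepsilon^{t^2}$. The following events have probability $o(1)$:

* two labels coincide;
* three paths share a node, which has probability $O(n/F^3)$;
* two paths traverse the same heavy class defined by two others, which has probability $O(F/F^2)$.

So with probability at least $\varepsilon^{t^2}-o(1)$, Lemma 3.3 gives a rare pair whose first meeting lies in the set $U_{AB}$ of two other paths. A union bound limits this probability to $(2t)^4\delta$, a contradiction.

Now choose a constant $s$ with $(1-\delta)^s\le\varepsilon$. Some $s$ sets $U_1,\dots,U_s$ of the form $U_{AB}$ contain the first meetings of all pairs except for mass $2\varepsilon F^2+F$. The disjoint sets $U_j\setminus\bigcup_{i<j}U_i$ each have $b\le3sF$. Lemma 3.2 gives
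$$(1-2\varepsilon)F^2\le n/3+O(F),$$
which contradicts (1) for small $\varepsilon$.

### 3.3 Local repairs

Fix $\eta>0$. Partition the nodes of each flow path into at most $1+1/\eta$ subpaths of length less than $\eta$, called *segments*.

A *detour* for flow paths $P,Q$ is a path of length at most $2\eta$ that has its ends, but no other node and no arc, on $P\cup Q$. It is *forward* if it starts at a common node of $P$ and $Q$, and *backward* if it ends at one. It *skips* a shared arc $e$ if it starts no later than the tail of $e$ and ends no earlier than its head. We use the following observation and its mirror image.

(∗) Suppose a path of length at most $2\eta$ leaves the tail of a shared arc $e$ by another arc and ends on $P\cup Q$. Its part up to the first return to $P\cup Q$ is a forward detour skipping $e$.

A *repair* assigns to each shared arc a detour that skips it, with all detours forward or all backward. We describe the forward case.

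Group the detours into *blocks*, according to the components of the union of their open time intervals. A block starts at a common node $z$, its *pivot*. Its *window* on $P$ runs from $z$ to the last node of $P$ that ends a detour of the block or is the head of an arc skipped by one. Its window on $Q$ is defined likewise. The *zone* of the repair consists of the arcs of all its detours and windows.

Each detour of a block starts at the pivot, or at a common node between the ends of a detour that starts earlier. Since flow paths are shortest paths, a block of $k$ detours has windows of length at most $2\eta k$. So a repair of $k$ shared arcs has a zone of at most $6\eta kL$ arcs.

**Lemma 3.4.** *Consider flow paths with distinct labels, and a repair for every two that share an arc. If the zones are disjoint and no zone contains an arc of a third path, then the pairs are routable.*

*Proof.* In the union of a block's windows and detours, no single arc separates the pivot from the ends of both windows. Such an arc would be shared, and its own detour belongs to the block and avoids it. By Menger's theorem there are two arc-disjoint paths from the pivot, one to each window's end. Substitute them for the windows.

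Different blocks of one repair occupy disjoint open time intervals. The only arcs of $P$ in a block's windows and detours are those of its window on $P$, and likewise for $Q$. With the hypotheses, this lets us make all substitutions at once. Every shared arc lies in some window, so the resulting paths are arc-disjoint. □

### 3.4 A bounded number of routable pairs

Let $r\ge2$ be constant. We need an ordered variant of the Ruzsa–Szemerédi argument [13].

**Lemma 3.5.** *For every $\beta>0$ there is $\beta'>0$ such that the following holds for large $N$. Let a tripartite graph with parts $V_1,V_2,V_3$ of size $N$ be the union of at least $\beta N^2$ edge-disjoint triangles. Give these triangles distinct times, inherited by their edges. Then at least $\beta'N^3$ triangles $a_1a_2a_3$, with $a_i\in V_i$, have $a_1a_3$ earlier than $a_1a_2$.*

*Proof.* Apply the regularity lemma [15] with a small parameter $\delta$ to the graph between $V_2$ and $V_3$. It gives a bounded number of nearly equal clusters, with all but $O(\delta N^2)$ edges in $\delta$-regular pairs of density at least $2\delta$. Discard the given triangles that contain one of the exceptional edges.

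For each $a\in V_1$ and cluster $X\subseteq V_2$, discard the $\lceil\delta|X|\rceil$ latest given triangles containing $a$ and meeting $X$. For each cluster $Y\subseteq V_3$, likewise discard the $\lceil\delta|Y|\rceil$ earliest. For small $\delta$, at least $\beta N^2/2$ triangles survive, and they cover at least $\beta N/2$ nodes of $V_1$.

Take a survivor containing $a$ and meeting $X,Y$. Then $a$ has at least $\delta|X|$ later edges into $X$ and at least $\delta|Y|$ earlier edges into $Y$. By regularity, at least $\delta^3|X||Y|$ edges join their other ends. □

The next lemma includes costs, which will keep different repairs apart.

**Lemma 3.6.** *Let $\varepsilon,\eta\in(0,1)$ and $M=2r^2/\varepsilon$. There is $\zeta>0$ such that the following holds for large $n$. Give each flow path $P$ a nonnegative cost function $\kappa_P$ on the arcs of $G$, of total at most $\zeta\sqrt n$. Call a detour for $P,Q$* cheap *if its cost under $\kappa_P+\kappa_Q$ is at most $\eta$. Then, except for mass $(1/2+\varepsilon)n$, every pair sharing an arc has at most $M$ common nodes and has a repair by cheap detours.*

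*Proof.* Implied constants in this proof do not depend on $\zeta$. Since $\sum_vf(v)^2\le r^2n$, the pairs with more than $M$ common nodes have mass at most $\varepsilon n/2$. Call any other pair *stuck* if it shares an arc and has no cheap repair. Suppose stuck pairs have mass more than $(1+\varepsilon)n/2$.

*Anchors.* For a stuck pair, let $e^+$ be the first shared arc skipped by no cheap forward detour. Let $e^-$ be a shared arc skipped by no cheap backward detour. The pair's *anchors* are the tail of $e^+$ and the head of $e^-$.

The anchors are distinct. If both were $v$, then $e^-$ would precede $e^+$, so a cheap forward detour would skip it. This detour does not skip $e^+$, so it ends at $v$. It is then also backward, a contradiction.

The mass anchored at a node is at most $r^2$, and its average exceeds $1+\varepsilon$. So $\Omega(n)$ nodes $v$ have anchored mass at least $1+\varepsilon/2$. Say two pairs anchored at $v$ *clash* if no arc incident with $v$ lies on all four paths.

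Clashes at such a node have mass at least $\varepsilon^2/16$. This is clear unless some anchored pair clashes with mass less than $\varepsilon/4$. In that case, mass more than $1+\varepsilon/4$ shares that pair's entering arc $a$ or its leaving arc $b$. Each arc is shared by mass at most one. So mass at least $\varepsilon/4$ shares $a$ but not $b$, and as much shares $b$ but not $a$. These two families clash.

Rename paths and, if necessary, reverse all arcs. At each of $\Omega(n)$ nodes $v$ we obtain mass $\Omega(1)$ of quadruples $(P,Q,R,S)$ through $v$ with two properties.

* (a) $P,Q$ leave $v$ by an arc $e\notin R$ that no cheap forward detour for $P,Q$ skips.
* (b) Either $R,S$ leave $v$ by an arc $e'\notin P$ that no cheap forward detour for $R,S$ skips, or they enter $v$ by an arc $e'\notin Q$ that no cheap backward detour for $R,S$ skips.

We may assume that the same alternative of (b) holds throughout.

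*Costs.* For paths $X,Y$ through $v$, the *ear* of $Y$ on $X$ is the subpath of $Y$ between the common nodes just before and just after $v$. If one of these is missing, the ear extends to that end of $Y$. As $v$ varies, each arc of $Y$ lies in at most two ears. Hence
$$\sum_{X,Y,v}f(X)f(Y)\,\kappa_X(\text{ear})\le2F\zeta\sqrt n=O(\zeta n).$$
Discard a quadruple if the ear of one member on another member $X$ has $\kappa_X$-cost above $\eta/4$. For small $\zeta$, there remain $\Omega(n)$ nodes with mass $\Omega(1)$ each.

Draw $\lceil F\rceil$ random paths. *Mark* $v$ if exactly four of them contain $v$ and they form a retained quadruple in some order, which we fix. As $f(v)\le r$, each of the nodes above is marked with probability $\Omega(1)$.

Call a sampled path $Y$ that avoids a marked node $v$ *expensive* for $v$ if $\kappa_X(Y)>\eta/4$ for some $X$ in the quadruple at $v$. For fixed $X$, such paths carry flow $O(\zeta\sqrt n)$. So the expected number of expensive combinations $(v,Y)$ is $O(\zeta n^{3/2})$. Fix a sample with $\Omega(n)$ marked nodes and $O(\zeta n^{3/2})$ expensive combinations.

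*Triangles.* Take three copies of the set of sampled segments. A marked node $v$ defines a triangle on the segments of $P,Q,R$ containing it, with the time of $v$. By (a), (∗) and the bound on ears, the segment of $R$ does not return to $P\cup Q$ after $v$. Thus no $PR$-edge or $QR$-edge occurs twice. A $PQ$-edge occurs at most $M$ times, so we can keep $\Omega(n)$ edge-disjoint triangles.

Lemma 3.5 gives $\Omega(n^{3/2})$ triangles whose $PR$-edge is earlier than their $PQ$-edge. The three edges of each come from distinct marked nodes. Only $O(\zeta n^{3/2}+n)$ triangles have a segment whose path contains, or is expensive for, the marked node of the opposite edge. For small $\zeta$ we can choose a triangle with no such segment.

Write $P,Q,R$ for its paths and $v_{PQ},v_{PR},v_{QR}$ for its marked nodes. Each marked node has its own quadruple. There are three possible orders.

* $v_{QR},v_{PR},v_{PQ}$. Following $R$ and then $P$ from $v_{QR}$ returns to $Q$. This contradicts (a) at $v_{QR}$.
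* $v_{PR},v_{QR},v_{PQ}$. Following $R$ and then $Q$ from $v_{PR}$ returns to $P$. This contradicts (a) at $v_{PR}$.
* $v_{PR},v_{PQ},v_{QR}$. Following $P$ and then $Q$ from $v_{PR}$ returns to $R$. This contradicts the first alternative of (b) at $v_{PR}$, or the second at $v_{QR}$.

In each case the detour is supplied by (∗) or its mirror image, and it is cheap. Its part on the path through the marked node lies in both relevant ears and costs at most $\eta/2$. The rest lies on a path that is not expensive and costs at most $\eta/2$. □

Fix $\varepsilon>0$ and a constant $q$, and draw random paths $P_1,\dots,P_q$. Number the index pairs $1,\dots,h$. We apply Lemma 3.6 to them in order, with constants $\eta_1\le\dots\le\eta_h$. For each nonexceptional pair of paths we fix a cheap repair. Thus the zone $Z_s$ of the $s$-th index pair $\{i,j\}$ is a function of $P_i,P_j$. It is empty if no repair is used.

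The costs for step $s$ are
$$\kappa_P(a)=\sum_{s'<s}\big(\Pr[a\in Z_{s'}\mid P_i=P]+\Pr[a\in Z_{s'}\mid P_j=P]\big).$$
Their total is at most $12ML\sum_{s'<s}\eta_{s'}$. Choosing the constants in the order $\eta_h,\dots,\eta_1$, each sufficiently small, makes the lemma applicable at every step.

The hypotheses of Lemma 3.4 on zones can fail in three ways.

* A detour meets an earlier zone. Each earlier zone depends on at most one of $P_i,P_j$, so cheapness bounds the probability at step $s$ by $M\eta_s$.
* A zone contains an arc of a third path. For given indices this has probability $O(M\eta_h)$.
* Windows of two repairs overlap on a path $P_i$. The second partner then meets $P_i$ within distance $4M\eta_h$, along $P_i$, of one of the at most $M$ pivots of the first repair. For given indices this has probability $O(M^2\eta_h)$.

Take $\eta_h$ so small that a failure has probability at most $\varepsilon$. Join two indices if their labels agree, if their paths are exceptional in Lemma 3.6, or if any failure occurs. Lemmas 3.4 and 2.3 give
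$$\frac1r\le\frac1q+\frac{(1/2+\varepsilon)n}{F^2}+\varepsilon+o(1).$$
Since $q$ and $\varepsilon$ are arbitrary, $F^2\le(1/2+o(1))rn\le(1/4+o(1))r^2n$. This contradicts (1).

### 3.5 Many routable pairs

Let $r\to\infty$ and fix a small $\eta$. An *incidence* is a flow path $P$ with one of its arcs $e$, and has mass $f(P)$. Its segment is the segment of $P$ containing the tail of $e$. A *bridge* for it leaves that tail by an arc other than $e$, ends later in the same segment, and runs along at most two segments, its *helpers*.

Assign as much incidence mass as possible to bridges, fractionally, subject to one constraint. Each segment of a flow path $X$ may be a helper for mass at most $\sqrt\eta\,Lf(X)$. The assigned mass is at most $FL$, so saturated segments have total flow at most $2F/\sqrt\eta$. Their incidences have mass $O(\sqrt\eta\,rn)$.

Let $I$ consist of the incidences of unsaturated segments that are not fully assigned. Select each flow path independently with probability $f(P)/2$. For each $(P,e)\in I$ such that $P$ is the only selected path on $e$, join its segment to the tail of $e$. The expected number of edges in this bipartite graph is at least a quarter of the mass of $I$.

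The graph has no cycle of length four or six. In such a cycle one segment contains the earliest and the latest node, and the others form a bridge for its incidence at the earliest node. This would let us enlarge the assignment.

A bipartite graph of girth at least eight with parts of sizes $n$ and $p$ has $O((np)^{2/3}+n+p)$ edges [10]. The expected number of selected segments is $O(r\sqrt n/\eta)$. By concavity, $I$ has mass $o(rn)$.

Draw $q=4r$ random paths. Each of their incidences independently chooses a bridge in proportion to the assignment, with the unassigned share meaning no bridge. A *conflict* of $i$ is a pair $(j,e)$ with $j\ne i$ and $e\in P_i\cap P_j$. The expected number of conflicts of $i$ is at most $qL/F=O(1)$. The *territory* of a conflict consists of the arcs of its two bridges, and the arcs of $P_i,P_j$ starting in its two segments. It has $O(\eta L)$ arcs.

Discard $i$ in any of the following events.

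* Its label is repeated. This has probability $o(1)$.
* One of its conflicts lacks a bridge on either path. This has probability $O(\sqrt\eta)+o(1)$.
* A third path uses an arc in the territory of one of its conflicts. This has probability $O(q\eta L/F)=O(\eta)$.
* Such a territory meets a bridge of a conflict between two further paths. Bridges through a given arc have mass at most $\sqrt\eta L$, so this has probability $O(\eta L\cdot q^2\sqrt\eta L/F^2)=O(\eta^{3/2})$.

For small $\eta$, some outcome leaves more than $r$ indices. For each conflict between survivors, apply (∗) to whichever of its two bridges ends earlier. The resulting detour lies within the time spans of both segments. The zones of these repairs lie in the corresponding territories.

No zone contains an arc of a third path, and zones of disjoint index pairs are disjoint. The conflicts of $\{i,j\}$ and $\{i,j'\}$ lie in different segments of $P_i$, by the third rule. Their zones are therefore disjoint in time. Lemma 3.4 routes more than $r$ pairs, a contradiction. This completes the proof of Theorem 1.1. □

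## 4 Proof of Theorem 1.2

### 4.1 The example

Füredi and Palásti [8] construct $k$ lines in the projective plane, no three concurrent, with at least $k(k-3)/3$ triangular cells. Sending a generic line to infinity destroys at most $k$ of them. No two bounded triangles share a side, since the other two lines would then cross twice. So the triangles at any crossing lie in opposite quadrants.

Replace each crossing by an edge between two nodes of degree three. The two nodes take the half-lines bounding two opposite quadrants, chosen to include all triangles at that crossing. The triangles become node-disjoint 3-cycles. Contract each of them, and put the terminals of each line on a large circle.

The graph is planar and has maximum degree three. Its number of nodes is at most
$$k(k-1)+2k-2\big(k(k-3)/3-k\big)=k^2/3+5k.$$
Each edge is used by at most two lines, so $\mathrm{LP}\ge k/2$. Paths for different pairs meet at a node of degree three and hence share an edge, so $r=1$. Take $k=\lfloor\sqrt{3n}\rfloor-8$.

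### 4.2 Separating two paths

**Lemma 4.1.** *Let $f$ be any flow, $Z$ a set of edges, and $b=F+\sum_{e\in Z}f(e)$. There is a set of* bad *pairs of mass at most $3n/4+O(b)$ such that every other pair $(P,Q)$ shares no edge of $Z$ and has the following property.*

*Let $W$ be a union of components of $G-Z$. Let $P',Q'$ be subpaths of $P,Q$ that contain all their nodes in $W$ and share edges only inside $W$. Then $P'\cup Q'\cup W$ contains two edge-disjoint paths, one joining the ends of $P'$ and one the ends of $Q'$.*

*Proof.* Start with $H=G-Z$ and call its components *parts*. A *piece* is now a maximal subpath of a flow path in $H$. The *weight* of a node set is the total flow of the piece ends in it, counting two ends per piece.

While some part can be divided into two sets of weight at least 12 joined by at most three edges, divide it and delete those edges from $H$. After $s$ divisions, at least $s$ parts have weight at least 12, and the total weight is at most $2b+6s$. Hence $s\le b/3$. The final total weight and the flow on deleted edges are both $O(b)$.

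Call a subset of a part *thin* if it has weight below 12 and at most three edges of $H$ leave it. At most 15 units of flow meet a thin set. Every cut of at most three edges in a part has a thin side.

For each end of a piece, its *stub* is the longest subpath of the piece from that end contained in a thin set. Declare a pair bad if its paths share an edge outside $H$, or if one meets a stub of the other. These pairs have mass $O(b)$.

For each node $v$ lying in a thin set, fix one such set $X_v$. Suppose $v$ is on $P$ but in no stub of $P$. Walking from $v$ in both directions along its piece, we first leave $X_v$ by two distinct edges. These form the *turn* of $P$ at $v$.

There are at most three possible turns, and any two have an edge in common. The product of the flows making two different turns is thus at most $1/4$. So pairs with different turns at $v$ have mass at most $3/2$. Declare a pair bad also if it has different turns at two or more nodes. This adds mass at most $3n/4$.

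Now let $(P,Q)$ not be bad. We may assume that $P',Q'$ share an edge. Let $\sigma,\tau$ be their pieces containing it, and consider the first and last nodes of $\sigma$ on $\tau$. If either lies in a thin set, the turns there differ, since $\sigma$ avoids $\tau$ on one side of it. So one of these two nodes, say $u$, lies in no thin set.

In $P'\cup Q'\cup W$, join the four ends to a new node by four edges. Four edge-disjoint paths from $u$ to this node would prove the lemma. Otherwise some set $X$ containing $u$, but not the new node, has at most three leaving edges. Each extended path crosses this cut exactly twice. Hence they share a cut edge $e$, which lies in a part $K$ inside $W$.

Consider the piece of $P$ containing $e$. If $K\setminus X$ is thin, the portion of this piece on the outer side of $e$ lies in a stub. If $K\cap X$ is thin, then $u\notin K$. The piece then ends before reaching $u$, so its portion on the inner side lies in a stub. In both cases $Q$ meets a stub of $P$, a contradiction. □

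Suppose $r=1$. Apply the lemma to an optimal flow with $Z=\emptyset$ and $W=G$. All pairs with different labels are bad, so $F^2\le3n/4+O(F)$. This gives $\mathrm{LP}\le\sqrt{3n}/2+O(1)$.

### 4.3 Two or more routable pairs

Since $0.8<\sqrt3/2$, it suffices to rule out $r\ge2$ and $\mathrm{LP}\ge0.8\,r\sqrt n$ for large $n$. Use Lemma 2.2 with $L=n^{0.55}$, so that $F=(1-o(1))\mathrm{LP}=\Theta(r\sqrt n)$. Put $\eta=n^{-1/4}$.

Every $n$-point metric has a random partition into *cells* of diameter at most $\eta$ that separates points at distance $d$ with probability $O(d\log n/\eta)$ [1]. Fix a partition in which the set $Z_0$ of edges between cells has $\sum_{e\in Z_0}f(e)=O(Fn^{1/4}\log n)$. A flow path has at most $\eta L$ edges inside any cell.

We draw $q$ random paths. Let $Z_{ij}$ consist of $Z_0$ and the edges of all sampled paths other than $P_i,P_j$. It is independent of $P_i,P_j$.

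**The case $r\le n^{1/50}$:** Let $q=\lceil n^{1/20}\rceil$. Let $S_{ij}$ be the set of ends of the edges shared by $P_i,P_j$. Join $i$ and $j$ in any of the following events.

* Their labels agree.
* Their paths are bad for $Z_{ij}$. Here $b=o(n)$.
* $S_{ij}$ is within distance $2\eta$ of $S_{i'j'}$ for another index pair.

The expected size of $S_{ij}$ is at most $2L/F$. Another index pair contains a path independent of $P_i,P_j$, so it shares an edge near a given node with conditional probability $O(\eta L/F)$. The third event thus has probability $O(q^2\eta L^2/F^2)=o(n/F^2)$. In total, $p\le(3/4+o(1))n/F^2$.

To route an independent set, split each of its sets $S_{ij}$ into *clusters*, the components under the relation "distance at most $2\eta$". For a cluster $S$, let $W$ be the subgraph of $G-Z_{ij}$ on the cells meeting $S$. Let $P_i',P_j'$ be the minimal subpaths containing all nodes of $P_i,P_j$ in $W$.

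Since flow paths are shortest paths, $P_i'\cup P_j'\cup W$ lies within distance $\eta$ of $S$. These graphs are therefore node-disjoint for distinct clusters, and $P_i',P_j'$ share edges only inside $W$. Such a graph contains no edge of a third path, and no edge of $P_i$ or $P_j$ outside its chosen subpath. Apply Lemma 4.1 in all of them at once. This removes every shared edge.

Lemma 2.3 now gives $F^2\le(3/4+o(1))rn\le(3/8+o(1))r^2n$, a contradiction.

**The case $r>n^{1/50}$:** Let $q=4r$ and $\rho=\lceil rn^{-1/100}\rceil$. Call an edge of a graph *strong* if it lies in a subgraph with $\rho$ edge-disjoint spanning trees. The maximal such subgraphs are node-disjoint. By the tree packing theorem [11], fewer than $\rho n$ edges are not strong.

Call $i$ *active* in a cell if $P_i$ shares an edge inside that cell with another sampled path. Discard $i$ in any of the following events.

* Its label is repeated.
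* It shares with some $P_j$ an edge that is not a strong edge of $G-Z_{ij}$.
* It is active in a cell with more than $\rho$ active indices.

The first event has probability at most $q/F=o(1)$. The second has probability at most $q\big(\rho n+O(Fn^{1/4}\log n)+qL\big)/F^2=o(1)$.

For the third, condition on $P_i,P_j$ and a cell in which they share an edge. The expected number of other index pairs sharing an edge there is at most $q^2\eta L/F$. By Markov's inequality, the third event has probability
$$O\Big(\frac{qL}F\cdot\frac{q^2\eta L}{F\rho}\Big)=o(1).$$
Hence some outcome leaves more than $r$ indices.

In each cell with at most $\rho$ active indices, delete the edges of the paths that are not active there. In each maximal subgraph with $\rho$ edge-disjoint spanning trees, give every active index its own tree. Each active survivor replaces every strong edge of its path by the corresponding path in its tree.

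An edge shared by survivors $i,j$ is strong in $G-Z_{ij}$. It is therefore strong in its cell after these deletions, and both survivors replace it. The resulting walks are edge-disjoint and route more than $r$ pairs. This contradiction completes the proof of Theorem 1.2. □

## 5 Conclusions

For unit weights, the $O(\sqrt n)$ bound of [5] has best leading constant $1/\sqrt3$ in DAGs and $\sqrt3/2$ in undirected graphs. These are statements about the integrality gap; we do not claim algorithms with the same ratios.

We do not know whether the error term for DAGs can be reduced to $O(1)$, or whether the constants persist for arbitrary weights. Giving our examples demands $N+1$ and capacities $2N+1$ produces no-bottleneck unsplittable flow instances whose gaps approach twice our lower bounds as $N\to\infty$. We have not proved matching upper bounds for that problem.
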